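# Global Convergence of the CHIP Method for Convex Multiobjective Programs without Coercivity

Claude

*Autonomous unpublished manuscript*

2020 Mathematics Subject Classification: 65H20, 90C25, 90C29.

Keywords and phrases: CHIP method, global convergence, multiobjective program, unbounded solution set.

## Abstract

We study the combined homotopy interior point (CHIP) method for a multiobjective program with convex $C^3$ data, a Slater point, and $p$ objectives bounded below on the feasible set. We prove global convergence to the set of K-K-T points whenever the maximum of each subfamily of the objectives attains its infimum. Coercivity, bounded solution sets and independent constraint gradients are not needed. For polynomial data the attainment condition is automatic and the path converges to one point.

The condition is sharp in the following sense: it holds for almost all additive shifts of the objectives if and only if the zero set of the homotopy is bounded for almost all shifts. If one asks only that the path have a K-K-T limit point for almost all shifts and starting points, the condition on the full family can be dropped when $p$ is even, and in general cannot be dropped when $p$ is odd.

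## 1. Introduction

Let $f=(f_1,\dots,f_p)^T$ and $g=(g_1,\dots,g_m)^T$ have convex $C^3$ components on $R^n$. We are concerned with the program

$$\min f(x)\quad\text{s.t.}\quad g(x)\le 0. \tag{1.1}$$

Lin, Zhu and Sheng [8] scalarized (1.1) with weights that are themselves unknowns.

**Definition 1.1** ([8]). A minimal weak efficient solution of (1.1) is the $x$-part of a solution of

$$\min_{x,\lambda}\ \lambda^Tf(x)\quad\text{s.t.}\quad g(x)\le0,\quad \sum_{i=1}^p\lambda_i=1,\quad\lambda\ge0. \tag{1.2}$$

They solved the K-K-T system of (1.2) by a CHIP method when the feasible set is bounded. Chang, Su and Wang [4] allowed unbounded feasible sets. They assumed linear independence of the active constraint gradients and, for some feasible $\eta$,

$$(x-\eta)^T\nabla f_i(x)\to+\infty\quad(\|x\|\to\infty),\qquad i=1,\dots,p. \tag{1.3}$$

Even when imposed on feasible $x$ only, (1.3) forces each convex objective to have a nonempty bounded set of minimizers. Otherwise some objective would be nonincreasing on a feasible ray from $\eta$. So (1.3) excludes examples as simple as $f=((x_1-1)^2,(x_1+1)^2)^T$ on $\{x_2\ge0\}$.

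Other multiobjective homotopies allow infeasible starting points [11] or nonconvex constraints [12, 15]. The recent theorem of Ogunleye, Yao, Zhang and Bui [9] assumes a bounded feasible set and independent active gradients. For variational inequalities on unbounded sets, Xu, Yu, Feng and Dang [14] assume that there is no solution at infinity, which again excludes unbounded solution sets. For a single convex objective, homotopy methods are known to work without bounded solution sets [7, 13], and we claim nothing new for $p=1$. The usual scalar argument compares the path with one fixed solution. It does not carry over, because (1.2) is not convex in $(x,\lambda)$.

We keep the homotopy of [4] and choose the comparison point according to the limiting behaviour of the multipliers of the constraints $\lambda\ge0$. Assume a Slater point and objectives bounded below on the feasible set. Our results are as follows.

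1. The method converges globally if $\max_{i\in J}f_i$ has a feasible minimizer for each nonempty $J\subset\{1,\dots,p\}$ (Theorem 2.1). For polynomial data this always holds (Corollary 2.1).
2. Adding a constant vector $c$ to $f$ does not change the efficient solutions of (1.1). The condition in item 1 holds for almost all $c$ exactly when the zero set of the homotopy is bounded for almost all $c$ (Theorem 2.2).
3. For even $p$, the conditions for proper subsets $J$ already give the path a K-K-T limit point, for almost all shifts and starting points (Theorem 2.3). This fails for every odd $p\ge 3$ (Theorem 2.5).
4. Suppose that $p=2$, or that the objectives are analytic and the constraints polynomial. Then the path has a K-K-T limit point for almost all shifts and starting points if and only if each objective has a minimizer (Theorem 2.4).

As in [4, 8], global convergence refers to the K-K-T system of (1.2). The points obtained are weakly efficient for (1.1), but they need not be global minimizers of (1.2).

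## 2. Main Results

Put $\Omega=\{x:g(x)\le0\}$, $\Omega^0=\{x:g(x)<0\}$, $P=\{1,\dots,p\}$ and $e=(1,\dots,1)^T\in R^p$. Let $\Lambda^+=\{\lambda\ge0:e^T\lambda=1\}$ and $\Lambda^{++}=\{\lambda\in\Lambda^+:\lambda>0\}$. For $\lambda\in\Lambda^+$ and nonempty $J\subset P$, define

$$v(\lambda)=\inf_\Omega\lambda^Tf,\qquad \nu_J=\inf_\Omega\max_{i\in J}f_i .$$

We call $J$ *attained* if the second infimum is attained.

With $w=(x,\lambda,y,z,\xi)$ and $\times$ denoting the componentwise product, the homotopy of [4] is

$$H(w,w^0,t)=\begin{pmatrix}(1-t)(\nabla f(x)\lambda+\nabla g(x)z)+t(x-x^0)\\ (1-t)(f(x)-\xi)-ye+t(\lambda-\lambda^0)\\ 1-e^T\lambda\\ z\times g(x)-tz^0\times g(x^0)\\ \xi\times\lambda-t\xi^0\times\lambda^0\end{pmatrix}=0, \tag{2.1}$$

where $w^0\in\Omega^0\times\Lambda^{++}\times\{0\}\times R^{m+p}_{++}$. Let $Z$ be its zero set in $\Omega\times\Lambda^+\times R\times R_+^{m+p}\times(0,1]$. At $t=0$, (2.1) with these sign conditions is the K-K-T system of (1.2).

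The following assumptions are in force throughout.

**(C1)** $\Omega^0\neq\emptyset$.

**(C2)** All $f_i$ and $g_j$ are convex and $C^3$.

**(C3)** All $f_i$ are bounded below on $\Omega$; equivalently, (1.2) has a finite value.

Our replacement for (1.3) is the next condition, which implies (C3). It is assumed only where stated.

**(M)** Every nonempty $J\subset P$ is attained.

We first rewrite (2.1). Put

$$a_j=-z_j^0g_j(x^0)>0,\quad b_i=\xi^0_i\lambda^0_i>0,\quad A=\sum_j a_j,\quad B=\sum_i b_i,\quad s=\frac t{1-t}.$$

For $\lambda\in\Lambda^+$ and $0<t<1$, the strongly convex function

$$\lambda^Tf(x)-t\sum_ja_j\log(-g_j(x))+\frac s2\|x-x^0\|^2 \tag{2.2}$$

has a unique minimizer $x(\lambda,t)\in\Omega^0$. It is $C^2$ in $(\lambda,t)$ by the implicit function theorem. The first and fourth blocks of (2.1) say that $x=x(\lambda,t)$ and $z_j=-ta_j/g_j(x)$. With $u=y/(1-t)$, the second and fifth blocks say that

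$$f_i(x)=u+\xi_i-s(\lambda_i-\lambda_i^0),\qquad \xi_i=tb_i/\lambda_i\qquad(i\in P). \tag{2.3}$$

Take any $\lambda\in\Lambda^+$, with $x=x(\lambda,t)$ and $z$ as above. At $x$, the convex function $\lambda^Tf+z^Tg$ has value $\lambda^Tf(x)-tA$ and gradient $-s(x-x^0)$. This gives a variant of the estimate used in [4]:

$$s(x-x^0)^T(x-\eta)-z^Tg(\eta)\le\lambda^T(f(\eta)-f(x))+tA\qquad(\eta\in\Omega). \tag{2.4}$$

Since $z^Tg(\eta)\le 0$ and $(x-x^0)^T(x-\eta)\ge-\|\eta-x^0\|^2/4$, there is a constant $C_\eta$, independent of $(\lambda,t)$, such that

$$\lambda^Tf(x(\lambda,t))\le\lambda^Tf(\eta)+C_\eta t\qquad(0<t\le1/2). \tag{2.5}$$

The first lemma is the usual probability-one argument [5, 8], carried out without independence of the constraint gradients.

**Lemma 2.1.** *For every $w^0$, a subset of $Z$ on which $x$ is bounded is itself bounded, and $Z\cap\{t\ge\delta\}$ is compact for each $\delta>0$. For almost all $w^0$, zero is a regular value of $H(\cdot,w^0,\cdot)$. In that case the component $\Gamma$ of $Z$ containing $(w^0,1)$ is a smooth half-line along which $t\to0$.*

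**Proof.** At $t=1$ the only zero is $w^0$, and $\partial H/\partial w$ is nonsingular there. For $t<1$, (2.4) with $\eta=x^0$ and (C3) bound $s\|x-x^0\|^2-z^Tg(x^0)$ from above. So $z$ is bounded on $Z$, and $x$ is bounded for $t\ge\delta$. Multiplying (2.3) by $\lambda^0-\lambda$ gives

$$\xi^T\lambda^0+s\|\lambda-\lambda^0\|^2=tB+(\lambda^0-\lambda)^Tf(x).$$

Thus a bound on $x$ bounds $\xi$, and the second block of (2.1) then bounds $y$. This proves the first sentence.

On $Z$ we have $g(x)<0$ and $\lambda,z,\xi>0$. The derivatives of $H$ in $(z^0,\xi^0)$ span the last two blocks. Modulo these, the derivatives in $x^0$ span the first block, and those in $(\lambda^0,y)$ span the second. A derivative in $\lambda$ supplies the third. The parametric Sard theorem [5] states that if zero is a regular value of a $C^2$ family of maps from an open subset of $R^{N+1}$ to $R^N$, then it is a regular value of almost every member. This proves the second sentence.

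For such $w^0$, $\Gamma$ is a connected one-dimensional manifold with exactly one boundary point, hence a half-line. Being closed in $Z$, it eventually leaves each compact set $Z\cap\{t\ge\delta\}$. □

We call such a starting point *regular*. A *limit point* of $\Gamma$ is a point $w^*$ with $(w^*,0)\in\overline\Gamma$. By continuity, every limit point solves the K-K-T system of (1.2). By convexity, $x^*$ then minimizes $\lambda^{*T}f$ on $\Omega$, so $x^*$ is weakly efficient.

The next lemma is the main estimate.

**Lemma 2.2.** *Let $(w^k,t_k)\in Z$ satisfy $t_k\to0$, $\lambda^k\to\lambda^*$ and $\xi_i^k\to\xi_i^*\in[0,\infty]$ for all $i$. Then $J=\{i:\xi_i^*=0\}$ is nonempty. If $J$ is attained, then $\{w^k\}$ is bounded and*

$$(\lambda^k)^Tf(x^k)=\nu_J+O(t_k),\qquad \lambda^{*T}f(x^k)=v(\lambda^*)+O(t_k).$$

**Proof.** We omit the index $k$ and put $v^*=v(\lambda^*)$. If $\lambda_i^*>0$, then $\xi_i=O(t)$, so $J$ contains the support of $\lambda^*$. If $i\notin J$, then $\lambda_i=O(t)$.

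Multiplying (2.3) by $\lambda$ and by $\lambda^*$ gives

$$\lambda^Tf(x)=u+O(t),\qquad\lambda^{*T}f(x)=u+O(t). \tag{2.6}$$

Since $\lambda^{*T}f(x)\ge v^*$, it follows that

$$\lambda^Tf(x)\ge v^*-O(t). \tag{2.7}$$

Applying (2.5) to each $\eta\in\Omega$ gives $\limsup\lambda^Tf(x)\le v^*$. Hence $u\to v^*$, and (2.3) shows that $f_i(x)\to v^*$ for all $i\in J$. Therefore $\nu_J\le v^*$. Since $\max_{i\in J}f_i\ge\lambda^{*T}f$, we have $\nu_J=v^*$.

Now let $\eta$ attain $\nu_J$. Then $f_i(\eta)\le v^*$ for $i\in J$, and the remaining weights are $O(t)$. Hence

$$\lambda^Tf(\eta)\le v^*+O(t). \tag{2.8}$$

By (2.4), (2.7) and (2.8), $s(x-x^0)^T(x-\eta)\le O(t)$. As $s\ge t$, the sequence $x$ is bounded, and so is $w$ by Lemma 2.1. The two estimates follow from (2.5)–(2.8). □

**Lemma 2.3.** *If $f$ and $g$ are real analytic, $w^0$ is regular, and $\Gamma$ has a limit point $w^*$, then $\Gamma$ converges to $(w^*,0)$.*

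**Proof.** By Sard's theorem, almost every small sphere about $(w^*,0)$ is transversal to $Z$, and so meets it in a discrete set. This set is bounded and semianalytic. Bounded semianalytic subsets of Euclidean space have finitely many components [3, §2], so the set is finite.

The half-line $\Gamma$ therefore meets the sphere only finitely often. It is inside the sphere at arbitrarily late times, so it eventually stays inside. □

**Theorem 2.1.** *Assume (M). Then $Z$ is bounded for every $w^0$. For every regular $w^0$, and hence for almost every $w^0$, the following hold.*

(i) *The path $\Gamma$ is bounded and $t\to0$ along it. Its limit points form a nonempty set of K-K-T points of (1.2), with weakly efficient $x$-parts.*

(ii) *There are a constant $C$ and a set $J$ such that, at every point of $\Gamma$, we have $|\lambda^Tf(x)-\nu_J|\le Ct$ and no $\eta\in\Omega$ satisfies $f(\eta)<f(x)-Cte$.*

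(iii) *If $f$ and $g$ are real analytic, then $\Gamma$ converges to a single point.*

**Proof.** If $Z$ were unbounded, Lemma 2.1 would give zeros with $t_k\to0$ and $\|x^k\|\to\infty$. A subsequence satisfies the hypotheses of Lemma 2.2, which is a contradiction. Parts (i) and (iii) now follow from Lemmas 2.1 and 2.3.

For (ii), consider

$$E(w)=\min_J|\lambda^Tf(x)-\nu_J|+\sup_{\eta\in\Omega}\min_i\,(f_i(x)-f_i(\eta)).$$

Both terms are nonnegative and bounded on $Z$. The second is at most $\lambda^{*T}f(x)-v(\lambda^*)$ for every $\lambda^*\in\Lambda^+$. If $E(w^k)/t_k\to\infty$ along a sequence in $Z$, then $t_k\to0$, and a subsequence contradicts Lemma 2.2. So $E\le Ct$ on $Z$.

There are finitely many numbers $\nu_J$, and $\lambda^Tf(x)$ is continuous along $\Gamma$. Hence the nearest of these numbers is eventually constant. Enlarging $C$ covers the remaining compact part of $\Gamma$. □

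**Remark.** For convex objectives, (1.3) makes their sublevel sets in $\Omega$ compact, so it implies (M). Convexity of $f$ is not among the numbered hypotheses of [4]. For nonconvex $f$, (2.4) remains true on $Z$ with right side $\lambda^T\nabla f(x)^T(\eta-x)+tA$. Then (1.3) bounds $x$ as in [4], and the proof of Lemma 2.1 bounds the multipliers. So the independence assumption of [4] can be dropped in that case too.

For an important class of programs, (M) can be checked one objective at a time. The proof uses the constraint deletion argument of Belousov and Klatte [2], which Hieu [6] has also applied to multiobjective programs.

**Lemma 2.4.** *Let the $g_j$ be polynomials. Suppose that each $f_i$ is either a polynomial, or a real analytic function with a minimizer on $\Omega$. Then (M) holds for $f+c$, for every $c\in R^p$.*

**Proof.** The hypotheses are unaffected by $c$, so take $c=0$ and fix $J$. We use the fact that a finite convex function bounded above on one ray is nonincreasing in that direction on every parallel line [10, Theorem 8.6]. In particular, if it is constant on one line, it is constant on all parallel lines.

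Let $h$ be a direction in which all $g_j$ and all $f_i$, $i\in J$, are nonincreasing. Each such $f_i$ is constant on some feasible ray of direction $h$. In the analytic case take the ray from a minimizer, and in the polynomial case use (C3). By analyticity $f_i$ is constant on the whole line, hence on all parallel lines.

Each $g_j$ is either constant along $h$ or tends to $-\infty$ on every ray of direction $h$. If a constraint of the second kind exists, delete it. Any point that satisfies the remaining constraints can be moved along $h$ into the previous feasible set. So the set of feasible values of $(f_i)_{i\in J}$ is unchanged, and the hypotheses on these functions persist.

After finitely many deletions, all remaining functions are constant along every such direction $h$. These directions form a subspace $V$, and we may restrict $x$ to $V^\perp$. There the feasible sublevel sets of $\max_{i\in J}f_i$ are closed, convex and contain no ray. They are therefore compact, and $J$ is attained. □

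Combining this with Theorem 2.1 gives the following.

**Corollary 2.1.** *Suppose that all $f_i$ and $g_j$ are convex polynomials, $\Omega^0\ne\emptyset$, and (1.2) has a finite value. Then for almost every $w^0$ the path converges to a single K-K-T point of (1.2), with the estimates of Theorem 2.1(ii).*

We turn to necessity. For a fixed $f$, an objective may be too large to matter. For example, if $f=(-1,\exp(-x))^T$ on $\{x\ge0\}$, then only $J=\{1\}$ occurs in Lemma 2.2, so $Z$ is bounded although (M) fails. We therefore consider the equivalent programs with objective $f+c$, and write $Z_c$ for their zero sets. Note that $x(\lambda,t)$ does not depend on $c$.

**Theorem 2.2.** *The following are equivalent.*

(a) *For almost every $c\in R^p$, (M) holds for $f+c$.*

(b) *For almost every $c$, $Z_c$ is bounded for every $w^0$.*

(c) *For almost every $c$, $Z_c$ is bounded for at least one $w^0$.*

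**Proof.** Theorem 2.1 gives (a)⇒(b), and (b)⇒(c) is clear. Suppose that (a) fails. We find a set of shifts of positive measure for which $Z_c$ is unbounded for every $w^0$.

*Step 1: choice of the shifts.* The function $\nu_J(c)=\inf_\Omega\max_{i\in J}(f_i+c_i)$ is finite and convex, hence differentiable almost everywhere. For $\emptyset\ne I\subsetneq J$, put

$$\tau_{I,J}(c)=\inf\Big\{\max_{i\in J\setminus I}(f_i(x)+c_i)-\nu_I(c):\ x\in\Omega,\ \max_{i\in I}(f_i(x)+c_i)\le\nu_I(c)\Big\},$$

with $\inf\emptyset=+\infty$. This function is Borel, since it is the limit of the lower semicontinuous functions obtained by adding the constraint $\|x\|\le N$. Adding a number to all $c_i$ with $i\in J\setminus I$ adds the same number to $\tau_{I,J}$. By Fubini's theorem, $\tau_{I,J}\ne0$ almost everywhere.

Hence, for some $J$, the shifts with the following properties form a set of positive measure:

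- $J$ is not attained for $f+c$, but all its nonempty proper subsets are;
- $\nu_J$ is differentiable at $c$;
- $\tau_{I,J}(c)\ne0$ whenever $\emptyset\ne I\subsetneq J$.

These properties involve only $(c_i)_{i\in J}$. So the measure remains positive if we also require $\inf_\Omega f_i+c_i\ge\nu_J(c)+2$ for $i\notin J$.

Fix such a $c$ and any $w^0$. Adding a common constant to the objectives changes only the $y$-coordinate of the zeros. Replacing $f$ by $f+c-\nu_J(c)e$, we may thus assume that $c=0$, $\nu_J=0$, and $f_i\ge2$ on $\Omega$ for $i\notin J$.

Let $\lambda^*=\nabla\nu_J(0)$. The function $\nu_J(\cdot)$ is nondecreasing, depends only on the coordinates in $J$, and satisfies $\nu_J(re)=r$. So $\lambda^*$ lies in $\Lambda^+$ and is supported in $J$. For $\eta\in\Omega$ we have $0\ge\nu_J(-f(\eta))\ge-\lambda^{*T}f(\eta)$, so $v(\lambda^*)\ge0$. Conversely, any $\lambda\in\Lambda^+$ supported in $J$ with $v(\lambda)\ge0$ is a subgradient of $\nu_J$ at $0$, and therefore equals $\lambda^*$.

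Let $I$ be the support of $\lambda^*$. Then $v(\lambda^*)=\nu_K=0$ whenever $I\subset K\subset J$. If $I\ne J$, then $\tau_{I,J}(0)>0$, because a negative value would make $J$ attained. In that case fix $0<\varepsilon<\tau_{I,J}(0)$.

*Step 2: a truncated system.* Let $t<\min\{1/2,1/(2B)\}$. Put $\theta_i=2tb_i/\lambda_i^*$ for $i\in I$ and $\theta_i=\varepsilon$ for $i\in J\setminus I$. Define continuous functions of $\lambda\in\Lambda^+$ by

$$\varphi_i=f_i(x(\lambda,t))+s(\lambda_i-\lambda_i^0),\qquad \delta_i=\min\{\theta_i,tb_i/\lambda_i\}\ \ (i\in J),\qquad u=\max_{i\in J}(\varphi_i-\delta_i),$$

where $\delta_i=\theta_i$ if $\lambda_i=0$. Let $T(\lambda)$ consist of those $\lambda'\in\Lambda^+$ for which

$$\lambda_i'=\frac{tb_i}{\max\{1,\varphi_i-u\}}\quad(i\notin J),\qquad \lambda_i'=0\quad(i\in J,\ \varphi_i-\delta_i<u).$$

The map $T$ has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $\lambda=\lambda(t)$. Write $x=x(\lambda,t)$.

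*Step 3: the truncations are inactive for small $t$.* We have $\varphi_i\le u+\theta_i$ for $i\in J$, and $\varphi_i\ge u$ if $i\in J$ and $\lambda_i>0$. Also $f_i>0$ for $i\notin J$. Hence

$$0\le\lambda^{*T}f(x)\le u+O(t),\qquad \lambda^Tf(x)\ge u\sum_{i\in J}\lambda_i-O(t)\ge-O(t). \tag{2.9}$$

The weights outside $J$ are $O(t)$. By (2.5) and (2.9), every cluster point $\bar\lambda$ of $\lambda(t)$ as $t\to0$ is supported in $J$ and has $v(\bar\lambda)\ge0$. So $\lambda\to\lambda^*$. Then (2.5) gives $\limsup\lambda^Tf(x)\le0$, and (2.9) gives $u\to0$. Consequently, for small $t$, we have $\delta_i=tb_i/\lambda_i$ for $i\in I$ and $\varphi_i-u>1$ for $i\notin J$.

A finite cluster point $\bar x$ of $x$ would satisfy $f_i(\bar x)\le0$ on $I$ and $f_i(\bar x)\le\varepsilon$ on $J\setminus I$. If $I=J$, this makes $J$ attained. If $I\ne J$, it contradicts the choice of $\varepsilon$. Thus $\|x\|\to\infty$.

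Finally, let $i\in J\setminus I$, and let $\eta$ attain $\nu_{J\setminus\{i\}}=0$. Then $\lambda^Tf(\eta)\le O(\lambda_i+t)$, so (2.4) and (2.9) give

$$s(x-x^0)^T(x-\eta)\le O(\lambda_i+t).$$

Since $\|x\|\to\infty$, we get $\lambda_i/t\to\infty$. So $\delta_i=tb_i/\lambda_i$ for small $t$ in this case too.

For small $t$, all weights are therefore positive and (2.3) holds for every $i$. We have found zeros of $H$ with $\|x\|\to\infty$, so (c) fails. □

Theorem 2.2 concerns all of $Z_c$. The path $\Gamma$ is further restricted by its orientation, and this lets us drop one condition when $p$ is even.

Put $d=p-1$. Let $U$ be a $p\times d$ matrix whose columns form an orthonormal basis of $e^\perp$. We write $\lambda=e/p+U\mu$, and let $\Delta\subset R^d$ be the open convex set corresponding to $\Lambda^{++}$.

**Theorem 2.3.** *Let $p$ be even. For almost every pair $(c,w^0)$ the following holds: if every nonempty proper subset of $P$ is attained for $f+c$, then the path for $f+c$ has a limit point. If $f$ and $g$ are also real analytic, the path converges to this point.*

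**Proof.** For $0<t<1$ and $\mu\in\Delta$, put $\xi_i=tb_i/\lambda_i$ and

$$\alpha_t(\mu)=U^T\big(s(\lambda-\lambda^0)-\xi\big),\qquad\beta_t(\mu)=-U^Tf(x(\lambda,t)),\qquad G_t=\alpha_t-\beta_t .$$

System (2.3) for $f+c$ reduces to $G_t(\mu)=-U^Tc$. Let $W\succeq sI$ be the Hessian of (2.2) at its minimizer. The Jacobians of $\alpha_t$ and $\beta_t$ are

$$D=U^T\operatorname{diag}(s+tb_i/\lambda_i^2)\,U\succeq sI,\qquad Q=U^T\nabla f^TW^{-1}\nabla f\,U\succeq0 .$$

Let $0\le q_1\le\dots\le q_d$ be the eigenvalues of $D^{-1}Q$.

*Step 1: orientation.* We use the standard orientation argument (see [1]). By the parametric Sard theorem, almost every pair $(c,w^0)$ is regular. We eliminated $x,y,z,\xi$ through equations with invertible partial Jacobians, so $-U^Tc$ is then a regular value of $(\mu,t)\mapsto G_t(\mu)$.

Let $(\dot\mu,\dot t)$ be the unit tangent of the reduced path, directed away from its start. Cramer's rule gives

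$$\dot t\,\det\begin{pmatrix}D-Q&\partial_tG_t\\ \dot\mu^T&\dot t\end{pmatrix}=\det(D-Q).$$

The determinant on the left never vanishes. Near the start, $\dot t<0$, and $D-Q\succ0$ because $s\to\infty$. So that determinant is negative throughout.

Where the path first reaches a given level $t$, we have $\dot t\le0$, and hence $\det(D-Q)\ge0$. Since $d$ is odd, this forces $q_1\le1$ at that point.

*Step 2: a volume estimate.* Fix $w^0$ and $R>0$. For $0<t\le\varepsilon\le1/2$, consider the compact set

$$S=S(R,\varepsilon,t)=\{\mu\in\Delta:\ \max_i\xi_i\le\varepsilon,\ \ q_1\le1,\ \ \|G_t(\mu)\|\le R\}.$$

On $S$ we have $\|\alpha_t\|\le C_0\varepsilon$, where $C_0$ depends only on $p$. We also have

$$|\det(D-Q)|\le\det D\prod_{k\ge2}(1+q_k)\le\varepsilon\det(\varepsilon^{-1}D+Q).$$

The map $\varepsilon^{-1}\alpha_t+\beta_t$ has a positive definite Jacobian on the convex set $\Delta$, so it is injective. It sends $S$ into the ball of radius $R+2C_0$ about the origin. The area formula therefore gives

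$$\operatorname{vol}G_t(S)\le\int_S|\det(D-Q)|\le\varepsilon\int_S\det(\varepsilon^{-1}D+Q)\le C_R\,\varepsilon,$$

with $C_R$ independent of $\varepsilon$ and $t$.

*Step 3: conclusion.* For integers $R\ge1$ and $l\ge2$, let $E_{R,l}$ be the set of points lying in $G_{1/k}(S(R,1/l,1/k))$ for all large integers $k$. Fatou's lemma gives $\operatorname{vol}E_{R,l}\le C_R/l$. Thus $\mathcal N(w^0)=\bigcup_R\bigcap_lE_{R,l}$ is a null set. Its graph over $w^0$ is built from $\sigma$-compact sets by countable unions and intersections, so it is Borel. By Fubini's theorem, $-U^Tc\notin\mathcal N(w^0)$ for almost every pair $(c,w^0)$.

Take such a regular pair and an integer $R>\|U^Tc\|$. By Step 1, there is an $l$ such that, for infinitely many $k$, the first point of the path at level $1/k$ has $\max_i\xi_i>1/l$. A subsequence of these points satisfies the hypotheses of Lemma 2.2 with $J\ne P$. It is therefore bounded, and the path has a limit point. Lemma 2.3 gives the last assertion. □

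We can now give a necessary and sufficient condition for the path itself.

**Theorem 2.4.** *Suppose either that $p=2$, or that the $f_i$ are real analytic and the $g_j$ are polynomials. Then the following are equivalent.*

(a) *Each $f_i$ has a minimizer on $\Omega$.*

(b) *For almost every $(c,w^0)$, the path for $f+c$ has a limit point.*

*In the second case, (a) implies that the path converges for every $c$ and every regular $w^0$.*

**Proof.** For $p=2$, (a)⇒(b) is Theorem 2.3. In the second case, Lemma 2.4 and Theorem 2.1 give both (b) and the last assertion.

Conversely, suppose that $f_1$ has no minimizer. If $p=1$, there is no K-K-T point. Let $p\ge2$, and add a common constant so that $f\ge0$ on $\Omega$. By (2.4) with $\eta=x^0$,

$$f_1(x(\lambda,t))\le K:=\frac2{\lambda_1^0}\Big(\max_if_i(x^0)+A\Big)\qquad\text{whenever }\lambda_1\ge\lambda_1^0/2 .$$

Consider the nonempty open set of pairs $(c,w^0)$ with $c_j-c_1>K+\xi_j^0$ for all $j\ge2$. At every zero with $t<1$ and $\lambda_1\ge\lambda_1^0/2$,

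$$f_j(x)+c_j-f_1(x)-c_1>\xi_j^0\qquad(j\ge2). \tag{2.10}$$

If $\lambda_1=\lambda_1^0/2$, choose $j$ with $\lambda_j>\lambda_j^0$. By (2.3), the left side of (2.10) is then less than $\xi_j$, and $\xi_j<\xi_j^0$. This is impossible.

By connectedness, $\lambda_1>\lambda_1^0/2$ along the whole path, so (2.10) holds along it. A limit point would have $\xi_j^*>0$, and hence $\lambda_j^*=0$, for all $j\ge2$. Its $x$-part would minimize $f_1$. So (b) fails. □

Our last result shows that Theorem 2.3 fails for every odd $p\ge3$. It also shows that the polynomial constraints in Theorem 2.4 cannot be replaced by analytic ones.

**Theorem 2.5.** *For every odd $p\ge3$ there are real analytic data satisfying (C1)–(C3), with $n=p+1$ and $m=1$, and a nonempty open set of pairs $(c,w^0)$ with the following property. For each regular pair in this set, all nonempty proper subsets of $P$ are attained for $f+c$, but the path has no limit point.*

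**Proof.** Now $d=p-1$ is even. We first build a model whose path keeps all weights away from zero. We then perturb it so that no K-K-T point has all weights positive.

*Step 1: the model.* Choose $1\le\kappa_1<\dots<\kappa_d\le1+1/40$. For $X\in R^d$, put

$$L=\operatorname{diag}(\sqrt{\kappa_i}),\quad \ell=d^{-1/2}(1,\dots,1)^T,\quad\gamma=-\tfrac14L^{-1}\ell,\quad\psi(X)=\tfrac14\|X\|^4-\ell^TX.$$

On $R^{2d}\times[0,1]$, consider the system

$$(1-t)(\nabla\psi(X)+L\mu)+tX=0,\qquad(1-t)(LX+\gamma)+t\mu=0. \tag{2.11}$$

For $t<1$, put $\rho=s\|X\|^2+s^2$. Eliminating $\mu$ gives equations of the type familiar from trust-region problems:

$$(\rho-\kappa_i)X_i=(s-\tfrac14)\,d^{-1/2},\qquad i=1,\dots,d. \tag{2.12}$$

Let $\pi(\rho)=\prod_i(\rho-\kappa_i)$ and $\chi=\sum_iX_i\prod_{j\ne i}(\rho-\kappa_j)$. At a solution with $s\ne1/4$, (2.12) shows that $\chi$ is nonzero and has the sign of $(s-\frac14)\pi(\rho)$. At a solution with $s=1/4$, either $X=0$, or $\rho=\kappa_i$ and only $X_i$ is nonzero; in the latter case $\chi\ne0$. So at any solution, $\chi=0$ implies $\rho=1/16$.

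Let $\Sigma$ consist of $(0,0,1)$ and the solutions with $t<1$ for which

$$(\chi>0\text{ and }s>1/8)\qquad\text{or}\qquad\rho<1/2.$$

All solutions with $s>2$ lie in $\Sigma$, and $(0,0,1)$ is the only solution with $t=1$. Hence $\Sigma$ is open in the solution set. To see that it is closed, it suffices to examine three kinds of solutions.

- If $\chi=0$, then $\rho=1/16$, so the solution lies in $\Sigma$.
- If $\chi>0$ and $s=1/8$, then $\pi(\rho)<0$. Since $d$ is even, $\kappa_1<\rho<\kappa_d$. Then (2.12) gives $\|X\|\ge5$, so $\rho>3$. This case cannot occur.
- If $\rho=1/2$, then $\|X\|\le2|s-\frac14|$. For $s\le1/4$ this would give $\rho\le1/8$, so $s>1/4$. Since $\pi(1/2)>0$, we get $\chi>0$, and the solution lies in $\Sigma$.

The set $\Sigma$ is also bounded. If $\rho<1/2$ or $\rho\ge4$, then (2.12) and $s\le\sqrt\rho$ give $\|X\|\le1$. Otherwise $s>1/8$ and $\|X\|^2<32$. The first equation of (2.11) bounds $\mu$ for $s\le1$, and the second does so for $s\ge1$.

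Hence $\Sigma$ has a bounded, relatively open neighbourhood $\mathcal O$ in $R^{2d}\times[0,1]$ whose relative boundary contains no solution. Replacing $\psi$ by $N^{-2}\psi(N\,\cdot)$ and $\gamma$ by $\gamma/N$ divides the coordinates $(X,\mu)$ of all solutions by $N$. Taking $N$ large, we may assume that $\mu\in\Delta$ on $\overline{\mathcal O}$. The unique solution at $t=0$ is

$$\bar X=-L^{-1}\gamma,\qquad \bar\mu=-L^{-1}\nabla\psi(\bar X).$$

It lies in $\Sigma$, since $\rho=0$ at $t=0$. So $\bar\mu\in\Delta$.

*Step 2: the program.* Put $\hat f(X)=\psi(X)e+U(LX+\gamma)$. Its components are strictly convex and coercive, so $\max_{i\in J}\hat f_i$ has a unique minimizer $X_J$. If $X_J=\bar X$, then some $\lambda\in\Lambda^+$ supported in $J$ satisfies $\nabla\psi(\bar X)+L\mu=0$. This gives $\mu=\bar\mu\in\Delta$, and so $J=P$. We may therefore fix $r>0$ with $\|X_J-\bar X\|>r$ for all nonempty proper $J$.

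Let $x=(X,\zeta,\zeta')\in R^{d+2}$ and $\phi(\sigma)=\sqrt{1+\sigma^2}$. Define

$$k(X,\zeta)=\|X-\bar X\|^2+\phi(\sigma),\qquad\text{where }\sigma=\zeta+\|X-\bar X\|^2-r^2,$$

and, for a small $\varepsilon>0$,

$$f(x)=\hat f(X)+\varepsilon k(X,\zeta)\,e,\qquad g(x)=\zeta+\exp(-\zeta').$$

The Hessian of $k$ is $\phi''\nabla\sigma\nabla\sigma^T+2(1+\phi')\operatorname{diag}(I_d,0)\succeq0$. So the data are analytic and satisfy (C1)–(C3). Also $\|\nabla_Xk\|\le4\|X-\bar X\|$ for all $\zeta$.

A pair $(X,\zeta)$ extends to a feasible point exactly when $\zeta<0$. The function $\bar k(X)=\inf_{\zeta<0}k(X,\zeta)$ is continuous and positive, and this infimum is attained exactly when $\|X-\bar X\|>r$. As $(\varepsilon,c)\to0$, the minimizers of $\max_{i\in J}(\hat f_i+c_i)+\varepsilon\bar k$ tend to $X_J$. So all nonempty proper $J$ are attained for $f+c$ when $\varepsilon$ and $c$ are small.

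*Step 3: the path.* Every zero of the homotopy for $f+c$ satisfies

$$(1-t)(\nabla\psi(X)+L\mu+\varepsilon\nabla_Xk)+t(X-X^0)=0,$$

$$(1-t)(LX+\gamma+U^Tc-U^T\xi)+t(\mu-\mu^0)=0,$$

with $\xi_i=tb_i/\lambda_i$. Fix $\varepsilon$ small, and let $c$, $X^0$, $\mu^0$ and $\xi^0>0$ be small. These restrictions define a nonempty open set of pairs $(c,w^0)$.

On $\overline{\mathcal O}$, the two left sides are then as close as we wish to those of (2.11), uniformly in $\zeta$. So the projection $(X,\mu,t)$ of the path starts in $\mathcal O$ and cannot meet its relative boundary. It therefore stays in $\mathcal O$.

A limit point would thus have $\lambda^*>0$ and $\xi^*=0$. The second equation would give $X^*=\bar X-L^{-1}U^Tc$, so $\|X^*-\bar X\|<r$ for small $c$. But $x^*$ minimizes $\lambda^{*T}f$ on $\Omega$, so $\zeta^*$ would attain $\bar k(X^*)$. This is impossible. □
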